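# A Sharp Convergence Threshold for Neighbour-Averaged Residual Weights in Physics-Informed Neural Networks Solving Allen–Cahn and Cahn–Hilliard Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Residuals-RAE scheme trains a physics-informed neural network by weighting each squared residual with the mean absolute residual at the $k$ nearest collocation points. Its error analysis for the Allen–Cahn and Cahn–Hilliard equations assumes that training converges. We ask when this is true. For every $k\ge2$ and every large enough collocation set, we construct two-hidden-layer tanh networks whose training follows an arbitrary vector field inside a trapping region, to any accuracy and for all time. In particular, neither the parameters nor the weights need converge, however small the learning rate. For models whose residual is affine in the parameters we find the exact criterion: on large collocation sets, training converges for all such models if and only if the neighbour relation is mutual and $k\le9$. For symmetric averaging, the criterion is that each point contributes at least one ninth of its own average. For affine models we also show that the lower limit of the residual is within a factor of order $\sqrt k$ of the optimal residual, and that this order is sharp. A kernel obeying the one-ninth rule reduces the factor to $9^{1/3}$ for every $k$.

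## 1. Introduction

Physics-informed neural networks (PINNs) approximate the solution of a partial differential equation by making its residual small at finitely many collocation points [1]. Their error is usually divided into approximation, generalization and optimization errors. Stability estimates for the equation bound the total error by the training loss and a quadrature error [2]. What the optimizer actually delivers is a separate matter.

For phase-field equations the optimizer is often assisted by adaptive pointwise weights [3, 4]. Zhang, Lin, Zhai, Yang, Chen, Leong and Zhu [5] use the Residuals-RAE scheme for the Allen–Cahn (AC) and Cahn–Hilliard (CH) equations. The normalized absolute residuals are averaged over the $k=50$ nearest collocation points, passed through a moving average, and frozen during the next gradient step. The neighbour average is meant to stabilize training. The error analysis in [5] concerns the limiting weights, whose existence is deduced from the assumption that the parameters converge (Assumption A2 and Theorem 2.1 there).

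That assumption is customary for a fixed loss, but here the loss changes at every step. For $k=1$ the interior term pushes the parameters down the gradient of the $\ell^3$ norm of the residual. When every point is a neighbour of every other, the scheme is ordinary least squares. We ask what happens in between: **how much neighbour averaging is compatible with convergence?**

Earlier work does not decide this. Toscano et al. [6] derive pointwise residual weights from variational principles. Si and Yan [7] obtain smoothed weights from a saddle-point problem, in which a symmetric positive semidefinite convolution acts on the same pointwise losses that are being weighted. Residuals-RAE does not have this form. Zhai et al. [8] prove convergence of reweighted training for overparameterized models, assuming that the weights converge. In performative prediction, convergence is obtained when the data distribution depends weakly on the model [9]. Gribonval and Nikolova [10] show that certain neighbourhood-based shrinkage rules come from no penalty function, which is a static analogue of the difficulty met here.

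In this work we answer the question in three parts.

- For fully trained networks, any $k\ge2$ permits arbitrary dynamics once there are enough collocation points (Theorem 3.1). A statement of this kind is known for replicator dynamics in games [11]. Our proof rests on Darboux's theorem for contact forms and on Fefferman's identifiability theorem.
- For affine residuals, an explicit inequality on the averaging kernel is necessary and sufficient for convergence (Theorems 4.1 and 4.2). No interpolation or weak-dependence assumption is needed.
- For affine residuals we bound the residual reached by training, with the sharp dependence on $k$ and without assuming convergence (Theorem 4.3).

On positive vectors, the map that governs the scheme is the nonlinearity of the Shigesada–Kawasaki–Teramoto cross-diffusion system. The completion of squares in Lemma 4.1, with its constant $8$, is familiar there from Yagi's condition [12] and from the many-species estimates of Chen, Jüngel and Wang [13]. To our knowledge, its role as an exact threshold for a training algorithm is new.

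Section 2 describes the scheme. Section 3 treats networks and Section 4 treats affine models, each with examples. Section 5 concludes. The appendices state the cited results and prove the lemmas.

## 2. Preliminaries on Residual-Weighted Training

### 2.1. Basic setup and notation

Let $D=(-1,1)^d$ and consider, with periodic boundary conditions,
$$u_t=\mathcal S(u)\ \text{ in } D\times(0,T],\qquad u(\cdot,0)=\psi. \tag{2.1}$$
The AC equation has $\mathcal S(u)=\epsilon^2\Delta u-f(u)$, and the CH equation has $\mathcal S(u)=\kappa\Delta(f(u)-\alpha\Delta u)$, with $f$ a polynomial. We use only that $\mathcal S(u)$ is a polynomial in $u$ and its spatial derivatives of order at most four.

Fix distinct collocation points $z_i=(x_i,t_i)\in D\times(0,T]$, $1\le i\le M$. A smooth family of trial functions $u_\theta$ has the residual vector
$$r_i(\theta)=(\partial_tu_\theta-\mathcal S(u_\theta))(z_i).$$

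For vectors, $|r|$ and $r\odot s$ are taken entrywise, $\|\cdot\|_p$ is the $\ell^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\mathbf e_j$ is a coordinate vector. Positive constants $c,C$ may change from line to line. They do not depend on the iteration number or on the learning rates. We write $\tau$ for the kissing number of $\mathbb R^{d+1}$, so $\tau=6$ for $d=1$ and $\tau=12$ for $d=2$.

### 2.2. Network architecture and loss

A tanh network with two hidden layers, the first of width $m$, has the form
$$u_\theta(x,t)=\Phi\big(\tanh(Wx+\omega t+b_1)\big), \tag{2.2}$$
where $\Phi:\mathbb R^m\to\mathbb R$ is a tanh network with one hidden layer. We write $\theta=(\omega,\phi)$, where $\omega\in\mathbb R^m$ holds the coefficients of $t$ and $\phi$ holds all other parameters. All parameters are trained. Note that $u_\theta(\cdot,0)$ depends only on $\phi$.

For weights $\lambda\in\mathbb R^M$, the loss is
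$$\mathcal J(\theta;\lambda)=\frac1M\sum_{i=1}^M\lambda_ir_i(\theta)^2+\gamma_{tb}\mathcal L_{tb}(\theta)+\gamma_{sb}\mathcal L_{sb}(\theta).$$
Here $\mathcal L_{tb}$ is the mean of $(u_\theta(\cdot,0)-\psi)^2$ over the first $M_{tb}$ terms of a fixed sequence equidistributed in $D$. The term $\mathcal L_{sb}$ is the mean squared mismatch of $u_\theta$, and of any chosen spatial derivatives of order at most three, at finitely many pairs of periodically identified boundary points.

### 2.3. The Residuals-RAE weighting scheme

A *kernel* is a nonnegative $M\times M$ matrix $K$ with positive diagonal and unit row sums. Let $S_i$ index the $k$ collocation points nearest to $z_i$, including $z_i$ itself, with ties broken arbitrarily. The nearest-neighbour kernel is
$$K^{(k)}_{ij}=k^{-1}\mathbf 1_{\{j\in S_i\}}.$$
The neighbour relation is *mutual* if $j\in S_i$ always implies $i\in S_j$.

Put $\Lambda(r)=MK|r|/\|r\|_1$ and $\Lambda(0)=\mathbf 1$. With $r^n=r(\theta^n)$, $\beta\in(0,1]$ and $\lambda^{-1}=\mathbf 1$, the scheme is
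$$\lambda^n=(1-\beta)\lambda^{n-1}+\beta\Lambda(r^n),\qquad \theta^{n+1}=\theta^n-\eta_n\nabla_\theta\mathcal J(\theta^n;\lambda^n). \tag{2.3}$$
For $K=K^{(k)}$ and constant $\eta_n$, this is Algorithm 1 of [5]. We always assume $\eta_n>0$ and $\sum\eta_n=\infty$, and we put $\bar\eta=\sup_n\eta_n$. All weights lie in $[0,M]$.

Define $F(r)=r\odot K|r|$. The *training field* is the gradient of $\mathcal J$ with the weights frozen at $\Lambda(r(\theta))$:
$$G(\theta)=\frac{2}{\|r\|_1}\,r'(\theta)^\top F(r)+\gamma_{tb}\nabla\mathcal L_{tb}+\gamma_{sb}\nabla\mathcal L_{sb}.$$
The first term is read as $0$ when $r=0$, which makes $G$ continuous. In terms of the lag $\delta^n=\lambda^n-\Lambda(r^n)$,
$$\theta^{n+1}-\theta^n=-\eta_nG(\theta^n)-\frac{2\eta_n}{M}\,r'(\theta^n)^\top(\delta^n\odot r^n). \tag{2.4}$$
We have $\delta^{n+1}=(1-\beta)(\delta^n+\Lambda(r^n)-\Lambda(r^{n+1}))$, and $\|\Lambda(r)-\Lambda(s)\|\le C\|r-s\|/\|r\|$ for $r\neq0$. Hence
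$$\|\delta^{n+1}\|\le(1-\beta)\|\delta^n\|+C\,\frac{\|r^{n+1}-r^n\|}{\|r^n\|}\qquad(r^n\ne0). \tag{2.5}$$

The following bound is a standard fact about nearest neighbours.

**Lemma 2.1.** *Each index belongs to at most $1+\tau(k-1)<\tau k$ of the sets $S_i$.*

### 2.4. Trapping regions and weight convergence

**Lemma 2.2.** *Let $h_1,h_2$ be smooth on an open set $O$ of parameters. Suppose that $\mathcal T=\{\theta\in O:h_1\le0,\ h_2\le0\}$ is compact, that $r\ne0$ on $\mathcal T$, and that $\nabla h_l\cdot G>0$ on $\mathcal T\cap\{h_l=0\}$ for $l=1,2$. Let $\mathcal C$ be a compact subset of $\{\theta\in O:h_1<0,\ h_2<0\}$, and let $\varepsilon>0$.*

*Then there are $\eta_*>0$ and $n_0$ such that every run of (2.3) with $\theta^0\in\mathcal C$ and $\bar\eta\le\eta_*$ stays in $\mathcal T$ and satisfies*
$$\|\theta^{n+1}-\theta^n+\eta_nG(\theta^n)\|\le\varepsilon\eta_n\qquad(n\ge n_0).$$
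*If $G$ has no zero in $\mathcal T$, then neither $(\theta^n)$ nor $(\lambda^n)$ converges.*

All lemmas in the main text are proved in Appendix B.

## 3. Residuals-RAE Training of Networks for the Allen–Cahn and Cahn–Hilliard Equations

### 3.1. Prescribing the training field

The interior part of $G$ is the pullback, under the residual map, of a fixed one-form on $\mathbb R^M$. For $k=1$ this form is a positive multiple of an exact form. For $k\ge2$ and large $M$, it restricts to contact forms of high dimension. This has the following consequence.

**Lemma 3.1.** *Let $K=K^{(k)}$ with $k\ge2$ and $M\ge2\tau km$. For every smooth vector field $V$ on $\mathbb R^m$ and every closed ball $B\subset\mathbb R^m$, there is a smooth map $a$ from a neighbourhood of $B$ into $(0,\infty)^M$ such that*
$$\frac{2}{\|a(\xi)\|_1}\,a'(\xi)^\top F(a(\xi))=-V(\xi).$$

### 3.2. Convergence analysis

A *trapping region* for $V$ is a nonempty compact set $Q=\{h\le0\}$, where $h$ is smooth on $\mathbb R^m$ and $\nabla h\cdot V<0$ on $\{h=0\}$.

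**Theorem 3.1.** *Let $K=K^{(k)}$ with $k\ge2$, let $m\ge d+1$, and let $M\ge2\tau km$. Fix the interior and boundary points, $\beta\in(0,1]$ and $\gamma_{sb}\ge0$. Let $V$ be a smooth vector field on $\mathbb R^m$ with trapping region $Q$, and let $\varepsilon>0$.*

*There is an open dense set $\mathcal O\subset L^2(D)$ such that each $\psi\in\mathcal O\cap C(\overline D)$ admits an architecture (2.2) and a vector $\omega^*$ with the following property. If $M_{tb}$ is large enough, and $\gamma_{tb}$ is then large enough, there are $\eta_*>0$, $n_0$ and a nonempty open set of starting parameters from which every run with $\bar\eta\le\eta_*$ is bounded and $\xi^n=\omega^n-\omega^*$ satisfies*
$$\xi^n\in Q\quad(n\ge0),\qquad \|\xi^{n+1}-\xi^n-\eta_nV(\xi^n)\|\le\varepsilon\eta_n\quad(n\ge n_0). \tag{3.1}$$
*If $V$ has no zero in $Q$, then neither the parameters nor the weights converge.*

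**Proof of Theorem 3.1.** We make the residual, as a function of $\omega$, close to the map of Lemma 3.1. The initial loss, which does not depend on $\omega$, will hold all other parameters in place.

Decrease $\varepsilon$ so that $\nabla h\cdot V+\varepsilon\|\nabla h\|<0$ on $\{h=0\}$. If $V$ has no zero in $Q$, also require $\varepsilon<\min_Q\|V\|$. Choose $B=\{\|\xi\|\le\varrho\}$ with $Q$ in its interior, and let $a$ be given by Lemma 3.1.

*Step 1: a smooth profile.* Fix a smooth periodic function $\psi_0$. Let $\iota:\mathbb R^d\to\mathbb R^m$ be the inclusion into the first $d$ coordinates. Since $m>d$, we have $\iota^\top\mathbf e_m=0$. Choose $\ell$ so large that $\ell\operatorname{dist}(x_i,\partial D)>3T\varrho$ for all $i$, and $\ell\|x_i-x_j\|>3T\varrho$ whenever $x_i\ne x_j$.

Let $R_i(\xi)$ be the residual at $z_i$ of the periodic travelling wave
$$v_\xi(x,t)=\psi_0(x+t\,\iota^\top\xi/\ell).$$
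By integrating in the last variable and cutting off, choose smooth functions $g_i$ supported in $\{\|y\|<2T\varrho\}$ such that
$$(\partial_mg_i)(t_i\xi)=a_i(\xi)-R_i(\xi)\qquad(\xi\in B).$$
For large $L$, put $\omega^*=L\mathbf e_m$ and
$$U(y)=\psi_0(\iota^\top y/\ell)+L^{-1}\sum_ig_i(y-\ell\iota x_i-Lt_i\mathbf e_m).$$
Then
$$U\big(\ell\iota x+(\omega^*+\xi)t\big)=v_\xi(x,t)+L^{-1}\sum_ig_i\big(\ell\iota(x-x_i)+L(t-t_i)\mathbf e_m+t\xi\big). \tag{3.2}$$

For $\xi\in B$ and $t\in[0,T]$, the $i$th summand vanishes if $\ell\|x-x_i\|>3T\varrho$ or $L|t-t_i|>3T\varrho$. For large $L$ it therefore vanishes near $t=0$, near $\partial D$, and near every $z_j$ with $j\neq i$. So (3.2) has initial value $\psi_0$ and zero boundary loss for every $\xi\in B$.

At $z_i$, the term $L^{-1}g_i$ has time derivative $(\partial_mg_i)(t_i\xi)+O(L^{-1})$. Its value and its spatial derivatives are $O(L^{-1})$. These estimates hold in $C^1(B)$ as functions of $\xi$. Hence the residual vector of (3.2) is $a(\xi)+O(L^{-1})$ in $C^1(B)$.

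The $\omega$-component $G_\omega$ of the training field receives no contribution from $\mathcal L_{tb}$. By Lemma 3.1, we may fix $L$ so large that the residuals of (3.2) are positive and $\|G_\omega+V\|<\varepsilon/4$ on $Q$.

*Step 2: a network.* The arguments of $U$ in (3.2) lie in the interior of a compact cube $Y$. By Lemma A.2, applied to $U\circ\operatorname{artanh}$ on $\tanh Y$, we can make $\Phi\circ\tanh$ as close to $U$ in $C^5(Y)$ as we wish. The residuals and $G_\omega$ involve at most five derivatives of the profile.

Take $W=\ell\iota$ and $b_1=0$. Then perturb $\phi$ slightly into the open dense set of Lemma A.3 for the network $x\mapsto u_\phi(x,0)$, and call the result $\phi^*$. For some $\rho>0$, the following hold whenever $\xi\in Q$ and $\|\phi-\phi^*\|\le\rho$:
$$r_i>0\ \text{ for all } i,\qquad \|G_\omega+V(\xi)\|\le\varepsilon/2,\qquad u_\phi(\cdot,0)\ne u_{\phi^*}(\cdot,0)\ \text{ in }L^2(D)\text{ if }\phi\ne\phi^*. \tag{3.3}$$
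The last property follows from Lemma A.3 and real analyticity in $x$. Moreover, $u_{\phi^*}(\cdot,0)$ can be made arbitrarily close to $\psi_0$. Nothing in (3.3) depends on $\psi$, $M_{tb}$ or $\gamma_{tb}$.

*Step 3: confining the other parameters.* Consider the data $\psi$ for which
$$\|u_{\phi^*}(\cdot,0)-\psi\|_{L^2}<\min_{\|\phi-\phi^*\|=\rho}\|u_\phi(\cdot,0)-\psi\|_{L^2}. \tag{3.4}$$
They form an open set, which contains $u_{\phi^*}(\cdot,0)$ by (3.3). Let $\mathcal O$ be the union of these sets over all the choices made above. It is open, and it is dense because $\psi_0$ was arbitrary.

Let $\psi\in C(\overline D)$ satisfy (3.4). By equidistribution and equicontinuity, as $M_{tb}\to\infty$,
$$\mathcal L_{tb}(\phi)\to|D|^{-1}\|u_\phi(\cdot,0)-\psi\|_{L^2}^2$$
uniformly on $\|\phi-\phi^*\|\le\rho$. For large $M_{tb}$, Sard's theorem therefore gives a regular value $c_0$ of $\mathcal L_{tb}$ with
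$$\mathcal L_{tb}(\phi^*)<c_0<\min_{\|\phi-\phi^*\|=\rho}\mathcal L_{tb}(\phi).$$

We apply Lemma 2.2 on $O=\{(\omega,\phi):\|\phi-\phi^*\|<\rho\}$, with $h_1=h(\omega-\omega^*)$ and $h_2=\mathcal L_{tb}-c_0$. The set $\mathcal T$ is compact, and $\{h_1<0,\ h_2<0\}$ contains a closed ball $\mathcal C$. On $\mathcal T\cap\{h_1=0\}$, (3.3) gives $\nabla h_1\cdot G>0$. On $\mathcal T\cap\{h_2=0\}$,
$$\nabla h_2\cdot G\ge\gamma_{tb}\|\nabla\mathcal L_{tb}\|^2-C,$$
with $C$ independent of $\gamma_{tb}$. This is positive for large $\gamma_{tb}$.

Lemma 2.2 with tolerance $\varepsilon/2$, together with (3.3), gives (3.1). If $V$ has no zero in $Q$, then $G_\omega\ne0$ on $\mathcal T$, and the last assertion follows from the same lemma. ∎

### 3.3. Examples

The experiments of [5] use $k=50$ and $M\ge10{,}000$. For these values, Theorem 3.1 applies to every placement of the interior points, with $2\le m\le16$ when $d=1$ and $3\le m\le8$ when $d=2$.

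*Perpetual rotation.* Take
$$h=(\xi_1^2+\xi_2^2-1)^2+\sum_{l\ge3}\xi_l^2-\tfrac14,\qquad V=(-\xi_2,\xi_1,0,\dots,0)-\nabla h.$$
Then $\nabla h\cdot V=-\|\nabla h\|^2<0$ on $\{h=0\}$, and $\|V\|^2\ge\frac12$ on $Q$. So the weights do not converge. The residual vector stays in a compact set of nonzero vectors, so it cannot converge either. Thus the motion changes the computed function, and is not a drift among equivalent parameters.

*The Lorenz system.* The Lorenz field has a trapping ellipsoid. By (3.1) and Grönwall's inequality, for small $\varepsilon$ and $\eta_*$, training stays close to a Lorenz orbit on every window of prescribed length in the time $\sum\eta_n$ after step $n_0$.

**Remark 3.1.** Neighbourhood information can be used without this effect. Put
$$\mathcal N(r)=\Big(\frac1M\sum_i\big(K(r\odot r)\big)_i^{3/2}\Big)^{1/3}$$
and replace $\Lambda(r)$ by $K^\top\sqrt{K(r\odot r)}/\mathcal N(r)$. Differentiation shows that $G$ is then the gradient of $\mathcal N(r)^2+\gamma_{tb}\mathcal L_{tb}+\gamma_{sb}\mathcal L_{sb}$. Weights of this form are standard for overlapping group norms [14].

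## 4. Residuals-RAE Training of Models with Affine Residuals

### 4.1. Affine models and the kernel condition

One might blame Theorem 3.1 on the nonconvexity of networks. We now remove that feature. An *affine model* has
$$r(\theta)=A\theta-b,\qquad \gamma_{tb}=\gamma_{sb}=0,$$
so every frozen loss is a convex quadratic. We assume that $A$ is injective. This loses nothing, because all steps lie in the range of $A^\top$.

Such models arise from linear trial spaces for linear or linearized equations, with the initial and boundary conditions built in. Every pair $(A,b)$ also occurs exactly for the nonlinear problem (2.1) with smooth periodic $\psi$. To see this, take cutoffs $\chi_i$ with small disjoint supports, equal to $1$ near $z_i$, and set
$$u_\theta=\psi+\sum_i\big[(A\theta-b)_i+\mathcal S(\psi)(x_i)\big](t-t_i)\chi_i.$$

The condition that decides convergence is
$$q_j:=\sum_{i\ne j,\ K_{ji}>0}\frac{K_{ji}^2}{K_{ij}}\ \le\ 8K_{jj}\qquad\text{for every }j. \tag{4.1}$$
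A zero denominator means $q_j=\infty$. Thus (4.1) forces $K_{ij}>0$ if and only if $K_{ji}>0$.

**Lemma 4.1.** *If (4.1) holds, then $\langle F(r)-F(s),r-s\rangle>0$ for all $r\ne s$. If all inequalities in (4.1) are strict, then*
$$\langle F(r)-F(s),r-s\rangle\ge c\sum_i\big(K(|r|+|s|)\big)_i(r_i-s_i)^2.$$

The next lemma is the usual quasi-Fejér estimate, adapted to the lag in the weights.

**Lemma 4.2.** *Consider any kernel and any affine model, and let $\sum\eta_n^2<\infty$. Then $(\theta^n)$ is bounded and $\delta^n\to0$. For each $\bar\theta$ there is a nonnegative summable sequence $(\zeta_n)$ with*
$$\|\theta^{n+1}-\bar\theta\|^2\le\|\theta^n-\bar\theta\|^2-2\eta_n\langle G(\theta^n),\theta^n-\bar\theta\rangle+\zeta_n, \tag{4.2}$$
*and some cluster point $\hat r$ of $(r^n)$ satisfies $\langle F(\hat r),\hat r-r(\bar\theta)\rangle\le0$.*

### 4.2. Convergence analysis

#### 4.2.1. Sufficiency

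**Theorem 4.1.** *Assume (4.1). For every affine model, $G$ has exactly one zero $\theta^*$. For every $\theta^0$ and $\beta\in(0,1]$, we have $\theta^n\to\theta^*$ in each of the following cases:*

*(i) $\sum\eta_n^2<\infty$;*

*(ii) all inequalities in (4.1) are strict, and $\eta_n=\eta$ is sufficiently small, depending on $K$, $A$, $b$, $\beta$ and $\theta^0$.*

*If $r^*=r(\theta^*)\ne0$, the weights converge to $\Lambda(r^*)$.*

**Proof of Theorem 4.1.** We have $\langle F(r),r\rangle\ge\min_iK_{ii}\,\|r\|_3^3$ and $\|F(r)\|\le C\|r\|^2$. Hence, for any kernel and any fixed $\bar\theta$,
$$\langle G(\theta),\theta-\bar\theta\rangle=\frac{2\langle F(r),r-r(\bar\theta)\rangle}{\|r\|_1}\ge c\|\theta-\bar\theta\|^2-C. \tag{4.3}$$
So $G$ has a zero $\theta^*$, by Brouwer's theorem. Since $A^\top F(r^*)=0$, Lemma 4.1 gives
$$\langle F(r),r-r^*\rangle=\langle F(r)-F(r^*),r-r^*\rangle>0\qquad(\theta\ne\theta^*). \tag{4.4}$$
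Thus the zero is unique. Convergence of the weights will follow from that of $\theta^n$, because $\Lambda$ is continuous away from $0$. Put $y^n=\theta^n-\theta^*$.

(i) By (4.2) and (4.4), $\|y^n\|$ converges. By the last part of Lemma 4.2 and (4.4), $r^*$ is a cluster point of $(r^n)$. So the limit is zero.

(ii) Suppose first that $r^*=0$. Since $\lambda^n\ge\beta\Lambda(r^n)$, we have $\sum_i\lambda_i^n(r_i^n)^2\ge c\|y^n\|^2$. Therefore
$$\|y^{n+1}\|^2\le(1-c\eta+C\eta^2)\|y^n\|^2,$$
which gives convergence for small $\eta$.

Now let $r^*\ne0$. By uniqueness, $r$ has no zero, so $\|r\|\ge c$ everywhere. We work in the ball $\|\theta-\theta^*\|^2\le\|y^0\|^2+1$. Write
$$w=r-r^*,\qquad \mu=K(|r|+|r^*|),\qquad \mathcal D=\sum_i\mu_iw_i^2.$$
We have $|F_i(r)-F_i(r^*)|\le(K|r|)_i|w_i|+|r^*_i|(K|w|)_i$. Also $K_{ij}\le CK_{ji}$ and $|r_i|\le C\mu_i$. Hence both $\|F(r)-F(r^*)\|_1$ and $\|r\odot w\|_1$ are at most $C\sum_i\mu_i|w_i|\le C\sqrt{\mathcal D}$. Together with Lemma 4.1, this yields
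$$\langle G,\theta-\theta^*\rangle\ge c\mathcal D,\qquad \|G\|+\|r\odot w\|\le C\sqrt{\mathcal D}.$$

Let $\mathcal D_n$ be the value of $\mathcal D$ at $\theta^n$. By (2.4), a step has length at most $C\eta(\sqrt{\mathcal D_n}+\|\delta^n\|)$. The lag contributes at most $C\eta\|\delta^n\|\sqrt{\mathcal D_n}$ to its inner product with $y^n$. For small $\eta$, Young's inequality and (2.5) give
$$\|y^{n+1}\|^2\le\|y^n\|^2-c_1\eta\mathcal D_n+C_1\eta\|\delta^n\|^2,$$
$$\|\delta^{n+1}\|^2\le(1-\beta/2)\|\delta^n\|^2+C\eta^2\mathcal D_n.$$

Put $E_n=\|y^n\|^2+2C_1\beta^{-1}\eta\|\delta^n\|^2$. For small $\eta$ we get $E_0\le\|y^0\|^2+1$ and $E_{n+1}\le E_n-\frac12c_1\eta\mathcal D_n$. By induction the iterates stay in the ball, and $\sum\mathcal D_n<\infty$. Finally $\mathcal D_n\ge c\|r^n-r^*\|_3^3$, so $\theta^n\to\theta^*$. ∎

#### 4.2.2. Necessity

Call $i$ and $j$ *linked* if $K_{ij}+K_{ji}>0$. Let $\Gamma$ be the largest number of indices linked to a single index. The converse requires some locality, since $K^{(M)}$ gives ordinary least squares.

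**Theorem 4.2.** *Suppose that (4.1) fails. Assume that $M>\Gamma(\Gamma+2)$, or that $K=K^{(k)}$ and $M\ge12(\tau+1)k$. Then there is an affine model with two parameters, for which $0$ is the only zero of $G$, with the following property. For every $\theta^0\ne0$ and $\beta\in(0,1]$ there is $\eta_*>0$ such that, whenever $\bar\eta\le\eta_*$, the iterates are bounded and neither the parameters nor the weights converge.*

**Proof of Theorem 4.2.** We use a neighbourhood that violates (4.1) to create a repelling equilibrium. Three further points supply balance and confinement.

*Step 1: a repelling plane.* Let $q_j>8K_{jj}$. We choose $w\ge0$ with $w_j=0$, and put
$$I=\{j\}\cup\operatorname{supp}w,\qquad a=\mathbf e_j+sw,\qquad Z=[\mathbf e_j,w]\in\mathbb R^{M\times2},$$
$$H=Z^\top\big(\operatorname{diag}(Ka)+\operatorname{diag}(a)K\big)Z.$$
We claim that $w$ and a small $s>0$ can be chosen so that
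$$\det H>0>\det(H+H^\top). \tag{4.5}$$

If $q_j<\infty$, select terms of (4.1) whose sum $q$ exceeds $8K_{jj}$. Put $w_i=K_{ji}/K_{ij}$ for these indices and $w_i=0$ otherwise. At $s=0$,
$$H=\begin{pmatrix}2K_{jj}&q\\0&q\end{pmatrix},\qquad \det(H+H^\top)=q(8K_{jj}-q)<0.$$
So (4.5) holds for small $s>0$.

If $q_j=\infty$, take $w=\mathbf e_i$, where $K_{ji}>0=K_{ij}$. Then
$$H=\begin{pmatrix}2K_{jj}+sK_{ji}&K_{ji}\\0&2sK_{ii}\end{pmatrix},$$
and again (4.5) holds for small $s>0$.

In both cases $|I|\le\Gamma$. For $K^{(k)}$, nine terms suffice in the first case, so we may take $|I|\le10$.

By (4.5), after multiplying $Z$ on the right by an invertible matrix, we may assume that
$$H=\begin{pmatrix}-1&\sigma\\-\sigma&1/2\end{pmatrix},\qquad\sigma>0,\quad\sigma^2>\tfrac12.$$
On vectors supported in $I$, the map $F$ is a quadratic polynomial near $a$ and has at most quadratic growth. Therefore
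$$Z^\top F(a+Z\theta)=Z^\top F(a)+H\theta+O(\|\theta\|^2)\qquad\text{uniformly on }\mathbb R^2. \tag{4.6}$$

*Step 2: the model.* For $K^{(k)}$, Lemma 2.1 gives $\Gamma<(\tau+1)k$. So either hypothesis gives $M>(|I|+2)\Gamma$. We can therefore choose indices $p_0,p_1,p_2$ that are linked neither to $I$ nor to each other.

Put $\gamma=\sigma(\sigma^2-\frac12)$. For large $L$ and $N$, put $g=L^3Z^\top F(a)$ and
$$r|_I=(L^2a+L^{-1}Z\theta)|_I,\qquad r_{p_0}=K_{p_0p_0}^{-1/3}(N-N^{-2}g\cdot\theta),$$
$$r_{p_1}=K_{p_1p_1}^{-1/3}\theta_1,\qquad r_{p_2}=(\gamma/K_{p_2p_2})^{1/3}\theta_2.$$
All other residuals are identically zero. The four groups are not linked, so their contributions to $A^\top F(r)$ add.

By (4.6) and homogeneity, $I$ contributes $g+H\theta+O(L^{-3}\|\theta\|^2)$. The index $p_0$ contributes $-g(1-v)|1-v|$, where $v=N^{-3}g\cdot\theta$. Given $\varepsilon>0$, choose first $L$ and then $N$ large. We obtain
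$$\|A^\top F(r(\theta))-G_0(\theta)\|\le\varepsilon(\|\theta\|+\|\theta\|^2)\qquad\text{on }\mathbb R^2, \tag{4.7}$$
where $G_0$ is a field of FitzHugh–Nagumo type:
$$G_0(\theta)=\begin{pmatrix}-\theta_1+\sigma\theta_2+|\theta_1|\theta_1\\-\sigma\theta_1+\frac12\theta_2+\gamma|\theta_2|\theta_2\end{pmatrix}.$$

*Step 3: the dynamics.* Suppose that $G_0(\theta)=0$ with $\theta\ne0$. By the second component, $\theta_1$ and $\theta_2$ have the same sign, which we may take to be positive. The first component gives $\sigma\theta_2<\theta_1<1$. The second then gives $\sigma^2-\frac12<\gamma\theta_2<\gamma/\sigma$, contrary to the definition of $\gamma$.

So $0$ is the only zero of $G_0$. Since $H$ is invertible and the quadratic terms dominate at infinity, $\|G_0(\theta)\|\ge c(\|\theta\|+\|\theta\|^2)$. For small $\varepsilon$, (4.7) shows that $G(\theta)\ne0$, and hence $r(\theta)\neq0$, for all $\theta\ne0$. It also shows that $\theta\cdot G(\theta)>0$ for large $\|\theta\|$.

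The matrix $H$ has negative trace and positive determinant. So there is a symmetric positive definite $\Pi$ with $\Pi H+H^\top\Pi=-\mathrm{Id}$. For small $\varepsilon$, (4.7) gives $\Pi\theta\cdot G(\theta)<0$ for all small $\theta\ne0$.

Now apply Lemma 2.2 with $\mathcal C=\{\theta^0\}$, $h_1=c_1-\theta\cdot\Pi\theta$ and $h_2=\|\theta\|^2-c_2$, where $c_1>0$ is small and $c_2$ is large. ∎

**Corollary 4.1.** *Say that a kernel is convergent if $(\theta^n)$ converges for every affine model, every start, every $\beta$ and every schedule with $\sum\eta_n^2<\infty$.*

*(a) If $M\ge12(\tau+1)k$, then $K^{(k)}$ is convergent if and only if the neighbour relation is mutual and $k\le9$.*

*(b) A symmetric kernel with $M>\Gamma(\Gamma+2)$ is convergent if and only if $K_{jj}\ge1/9$ for every $j$.*

**Proof of Corollary 4.1.** In (a), a one-sided pair gives $q_j=\infty$ for some $j$. Otherwise $q_j=(k-1)/k$ and $K_{jj}=1/k$. In (b), $q_j=1-K_{jj}$. Apply Theorems 4.1 and 4.2. ∎

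### 4.3. Error analysis

We compare the residual reached by training with the best available one, $\mathcal E=\min_\theta\|r(\theta)\|_3$. The exponent $3$ is natural because the scheme attains $\mathcal E$ when $k=1$.

**Theorem 4.3.** *Consider affine models and schedules with $\sum\eta_n^2<\infty$.*

*(i) For $K=K^{(k)}$, every run satisfies $\liminf_n\|r^n\|_3\le\tau^{1/6}\sqrt k\,\mathcal E$.*

*(ii) For each even $k$ there are collocation points and an affine model with $\mathcal E>0$ such that, for $K=K^{(k)}$, every run satisfies $\liminf_n\|r^n\|_3\ge\frac13\sqrt k\,\mathcal E$.*

*(iii) If $K$ is symmetric and all $K_{jj}\ge1/9$, then the limit in Theorem 4.1 satisfies $\|r^*\|_3\le9^{1/3}\mathcal E$.*

**Proof of Theorem 4.3.** Let $\bar r=r(\bar\theta)$ attain $\mathcal E$, and let $\hat r$ be the cluster point from Lemma 4.2. Put $a=|\hat r|$ and $X=\sum_ia_i^2(Ka)_i$. Then
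$$\min_jK_{jj}\,\|a\|_3^3\le X\le\langle F(\hat r),\bar r\rangle. \tag{4.8}$$

(i) The Cauchy–Schwarz inequality in (4.8), followed by Hölder's inequality, gives
$$X\le\sum_i(Ka)_i\bar r_i^2\le\|Ka\|_3\,\mathcal E^2.$$
By Lemma 2.1, the column sums of $K$ are at most $\tau$. Jensen's inequality then gives $\|Ka\|_3\le\tau^{1/3}\|a\|_3$. Hence $\|a\|_3^2\le\tau^{1/3}k\,\mathcal E^2$.

(ii) Take a small circle in $D\times(0,T)$ and a much smaller $s>0$. Place a set $I_0$ of $k/2$ points within distance $s^2$ of the centre, and a set $I_1$ of $k/2$ points on the circle. On the outward ray through each point of $I_1$, place $k-1$ further points at distances between $s$ and $2s$ from it. For small $s$,
$$S_i=I_0\cup I_1\quad(i\in I_0),\qquad S_i\cap(I_0\cup I_1)=\{i\}\quad(i\in I_1).$$

For $\theta\in\mathbb R$, let $r=1-\theta$ on $I_0$, $r=\sqrt k\,\theta$ on $I_1$, and $r=0$ elsewhere. Then
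$$A^\top F(r)=\frac{k^{3/2}}2\Big[\theta|\theta|-\frac{1-\theta}2\Big(|\theta|+\frac{|1-\theta|}{\sqrt k}\Big)\Big],$$
which is negative for $\theta\le1/3$.

By Lemma 4.2 and (2.4), the steps tend to zero, and $\theta^{n+1}\ge\theta^n+c\eta_n$ whenever $n$ is large and $\theta^n\le1/3$. Since $\sum\eta_n=\infty$, it follows that $\liminf\theta^n\ge1/3$. The claim follows from
$$\|r(\theta)\|_3\ge(k/2)^{1/3}\sqrt k\,|\theta|,\qquad 0<\mathcal E\le\|r(0)\|_3=(k/2)^{1/3}.$$

(iii) Here $\hat r=r^*$. By Jensen's inequality and the symmetry of $K$,
$$\sum_ia_i(Ka)_i^2\le\sum_{i,j}a_iK_{ij}a_j^2=X.$$
The Cauchy–Schwarz inequality now gives
$$\|F(\hat r)\|_{3/2}^{3/2}\le\Big(\sum_ia_i^2(Ka)_i\Big)^{1/2}\Big(\sum_ia_i(Ka)_i^2\Big)^{1/2}\le X.$$
By (4.8) and Hölder's inequality, $X\le X^{2/3}\mathcal E$. Hence $\|a\|_3^3/9\le X\le\mathcal E^3$. ∎

### 4.4. Examples

*Fifty neighbours.* For $k=50$, Theorem 4.2 requires $M\ge4200$ when $d=1$ and $M\ge7800$ when $d=2$. It therefore applies to every collocation set of the sizes used in [5]. In the resulting model the frozen losses have Lipschitz gradients and the residuals are smooth. These are Assumptions A1 and A3 of [5], so they imply neither Assumption A2 nor convergence of the weights.

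*Stencils.* On a large periodic grid, the uniform five-point average satisfies (4.1) strictly. The $3\times3$ average lies exactly at the threshold. The $5\times5$ and $3\times3\times3$ averages are not convergent.

*A convergent kernel for any $k$.* For $i\ne j$, set $K_{ij}=8/(9k)$ if $j\in S_i$ and $i\in S_j$, and set $K_{ij}=0$ otherwise. Put the remaining mass of each row on the diagonal. This kernel is symmetric, has $K_{jj}>1/9$, and is at least as sparse as $K^{(k)}$. Both parts of Theorem 4.1 apply to it, as does Theorem 4.3(iii).

## 5. Conclusion

We have examined the convergence assumption behind the error analysis of Residuals-RAE for the AC and CH equations. The findings are as follows.

- For fully trained two-hidden-layer tanh networks, averaging over any $k\ge2$ points allows arbitrary dynamics in dimensions up to a constant multiple of $M/k$. Small learning rates and the moving average do not prevent this (Theorem 3.1).
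- For affine models and local kernels, (4.1) is the exact condition for convergence. It allows at most nine points in each mutual neighbourhood, and requires a self-weight of at least $1/9$ for symmetric kernels (Corollary 4.1).
- For affine models, nearest-neighbour weights lose a factor of order $\sqrt k$ in the residual in the worst case. The modified kernel loses at most $9^{1/3}$ (Theorem 4.3).

The negative results are worst-case statements. Theorem 3.1 uses a constructed network, many initial points and a large initial penalty, and it does not assert that the particular runs reported in [5] fail to converge. We have analysed the gradient iteration (2.3), and not Adam or L-BFGS. When equality holds in (4.1), we have proved convergence only for square-summable learning rates.

## Appendix A. Auxiliary results

**Lemma A.1** (Darboux; [15, Theorem 2.5.1]). *Let $\nu$ be a smooth one-form on a $(2m+1)$-dimensional manifold, with $\nu\wedge(d\nu)^m\ne0$ at a point. There are coordinates $(z,q,p)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ centred at that point in which $\nu=dz-p\cdot dq$.*

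**Lemma A.2** ([16, Theorem 4.1]). *A function that is smooth near a compact subset of $\mathbb R^m$ can be approximated uniformly on that subset, together with any finite number of derivatives, by tanh networks with one hidden layer.*

**Lemma A.3** (Fefferman [17]; see [18, Section I]). *Fix a fully connected tanh architecture with layer widths $D_l$. Call a parameter generic if, in every layer $l$:*

- *the biases are nonzero and have distinct absolute values;*
- *all weights $W^l_{ji}$ are nonzero;*
- *no ratio $W^l_{ji}/W^l_{j'i}$ with $j\ne j'$ is a fraction with denominator at most $100D_l^2$.*

*Two generic parameters that define the same function differ only by permutations and sign changes of hidden neurons.*

The generic set is open and dense, and only finitely many of its elements define any given function. The cited statement includes a final tanh at the output. This makes no difference, because tanh is injective.

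## Appendix B. Proofs of the lemmas

**Proof of Lemma 2.1.** Fix $j$, and consider the points $z_i\ne z_j$ with $j\in S_i$. Select one, $z_i$, that is farthest from $z_j$. Discard it together with all remaining $z_l$ for which the angle $z_lz_jz_i$ is less than $60^\circ$.

By the law of cosines, each discarded point is strictly closer to $z_i$ than $z_j$ is. Its index therefore lies in $S_i\setminus\{j\}$, so at most $k-1$ points are discarded. Repeat until no point is left. The selected points subtend pairwise angles of at least $60^\circ$ at $z_j$, so there are at most $\tau$ rounds. Counting $S_j$ itself gives the bound. ∎

**Proof of Lemma 2.2.** A step from $\mathcal T$ has length at most $C\eta_n$. For small $\eta_*$ it stays in a fixed compact neighbourhood of $\mathcal T$ in $O$. While the iterates remain in $\mathcal T$, (2.4) and (2.5) give
$$\|\theta^{n+1}-\theta^n+\eta_nG(\theta^n)\|\le C\eta_n\|\delta^n\|\le C\eta_n\big((1-\beta)^n+\eta_*\big). \tag{B.1}$$

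By compactness, there is $\sigma>0$ such that $h_l\le-2\sigma$ on $\mathcal C$ and $\nabla h_l\cdot G\ge\sigma$ on $\mathcal T\cap\{h_l\ge-\sigma\}$. Choose $n_0$ large. Then choose $\eta_*$ so small that $h_l(\theta^n)\le-\sigma$ for $n\le n_0$.

If $h_l(\theta^n)\le-\sigma$, then $h_l(\theta^{n+1})\le0$. Otherwise $n>n_0$, and Taylor's formula gives
$$h_l(\theta^{n+1})\le h_l(\theta^n)-\eta_n\big(\sigma-C(1-\beta)^{n_0}-C\eta_*\big)\le h_l(\theta^n).$$
By induction the iterates stay in $\mathcal T$, and (B.1) gives the stated estimate.

Now suppose that $g_0=\min_{\mathcal T}\|G\|>0$. Convergence of $\theta^n$ would imply convergence of $\lambda^n$, so it suffices to exclude $\lambda^n\to\lambda^*$. In that case (2.3) gives $\Lambda(r^n)\to\lambda^*$. So $\nabla\mathcal J(\theta^n;\lambda^n)$ and $\nabla\mathcal J(\theta^n;\lambda^*)$ both equal $G(\theta^n)+o(1)$. Hence
$$\mathcal J(\theta^{n+1};\lambda^*)\le\mathcal J(\theta^n;\lambda^*)-\eta_n\big(g_0^2-o(1)-C\eta_*\big),$$
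where $C$ is uniform over $\lambda^*\in[0,M]^M$. If $C\eta_*<g_0^2/2$, this contradicts $\mathcal J\ge0$ and $\sum\eta_n=\infty$. ∎

**Proof of Lemma 3.1.** Consider the polynomial one-form $\nu_0=\sum_ia_i(Ka)_i\,da_i$ on $\mathbb R^M$. Its differential is
$$d\nu_0=\sum_{i\ne j}K_{ij}\,a_i\,da_j\wedge da_i.$$

We choose pairs $(i_l,j_l)$ for $l=0,\dots,m$ in turn. Choose $i_l$ so that $S_{i_l}$ contains none of the $2l$ earlier indices. This is possible because, by Lemma 2.1, fewer than $2m\tau k\le M$ candidates are excluded. Then choose $j_l\in S_{i_l}\setminus\{i_l\}$. The $2m+2$ indices are distinct.

At the point $a=\sum_l\mathbf e_{i_l}$,
$$d\nu_0(\mathbf e_{j_l},\mathbf e_{j_{l'}})=0,\qquad d\nu_0(\mathbf e_{j_l},\mathbf e_{i_{l'}})=K_{i_{l'}j_l}.$$
The last matrix is triangular with diagonal entries $1/k$. So $d\nu_0$ is nondegenerate on a subspace of dimension $2m+2$, and $(d\nu_0)^{m+1}\not\equiv0$.

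Since $(d\nu_0)^{m+1}=d(\nu_0\wedge(d\nu_0)^m)$, the form $\nu_0\wedge(d\nu_0)^m$ is not identically zero. Its coefficients are polynomials, so it is nonzero at some point $a^0\in(0,\infty)^M$.

On the positive orthant put $\nu=2\nu_0/\sum_ia_i$. Then
$$\nu\wedge(d\nu)^m=\Big(\frac2{\sum_ia_i}\Big)^{m+1}\nu_0\wedge(d\nu_0)^m,$$
which is nonzero at $a^0$. Restrict $\nu$ to a $(2m+1)$-dimensional affine subspace through $a^0$ on which this remains true. Lemma A.1 gives a smooth map $\Psi(z,q,p)$ into the positive orthant, defined near $0$, with $\Psi^*\nu=dz-p\cdot dq$.

For small $\sigma>0$, define on a neighbourhood of $B$
$$a(\xi)=\sigma^{-1}\Psi\big(0,\sigma\xi,\sigma V(\xi)\big).$$
The dilation $a\mapsto sa$ multiplies $\nu$ by $s^2$. Hence
$$a^*\nu=\sigma^{-2}\big(-\sigma V\cdot\sigma\,d\xi\big)=-V\cdot d\xi,$$
which is the required identity. ∎

**Proof of Lemma 4.1.** Put $w=r-s$ and $r(t)=s+tw$. Each coordinate of $r(t)$ either vanishes identically or vanishes at most once. Outside finitely many values of $t$, put $v_i=\operatorname{sgn}(r_i(t))\,w_i$, so that $v_i^2=w_i^2$. Differentiation gives
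$$\frac d{dt}\langle F(r(t)),w\rangle=\sum_j|r_j(t)|\,\mathcal Q_j(v),\qquad \mathcal Q_j(v)=\sum_iK_{ij}v_i^2+v_j\sum_iK_{ji}v_i. \tag{B.2}$$
Completing the squares,
$$\mathcal Q_j(v)=\Big(2K_{jj}-\frac{q_j}4\Big)v_j^2+\sum_{i\ne j,\ K_{ij}>0}K_{ij}\Big(v_i+\frac{K_{ji}}{2K_{ij}}v_j\Big)^2\ge0.$$

Suppose that $w\ne0$ and that the sum in (B.2) vanishes at one of these $t$. Pick $j$ with $v_j\ne0$. Then $r_j(t)\ne0$, so $\mathcal Q_j(v)=0$. Hence $q_j=8K_{jj}>0$, and some $i\ne j$ with $K_{ji}>0$ satisfies
$$v_i=-\frac{K_{ji}}{2K_{ij}}v_j\ne0.$$
The same argument gives $\mathcal Q_i(v)=0$, and so $v_j=-K_{ij}v_i/(2K_{ji})=v_j/4$. This is a contradiction. Thus (B.2) is positive, and integration over $[0,1]$ proves the first assertion.

If the inequalities in (4.1) are strict, $\mathcal Q_j$ is positive definite in the variables $v_i$ with $K_{ij}>0$. So $\mathcal Q_j(v)\ge c\sum_iK_{ij}w_i^2$. Integrating (B.2) and using $\int_0^1|r_j(t)|\,dt\ge(|r_j|+|s_j|)/4$ gives the second assertion. ∎

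**Proof of Lemma 4.2.** The weights are bounded, so $\|\theta^{n+1}-\theta^n\|\le C\eta_n\|r^n\|$. By (2.5),
$$\|\delta^{n+1}\|\le(1-\beta)\|\delta^n\|+C\eta_n.$$
This also holds when $r^n=0$, since the parameter then does not move. Young's convolution inequality gives $\sum\|\delta^n\|^2<\infty$.

Put $y^n=\theta^n-\bar\theta$. By (2.4),
$$\|y^{n+1}\|^2\le\|y^n\|^2-2\eta_n\langle G(\theta^n),y^n\rangle+C\eta_n(\|\delta^n\|+\eta_n)(1+\|y^n\|^2).$$
With (4.3), this gives $\|y^{n+1}\|^2\le(1-c\eta_n)\|y^n\|^2+C\eta_n$ for large $n$. So the iterates are bounded. The last term in the display is then summable, which proves (4.2).

Since $\sum\eta_n=\infty$, (4.2) forces $\liminf_n\langle G(\theta^n),y^n\rangle\le0$. Passing to a convergent subsequence and using the continuity of $G$ gives the required cluster point. ∎
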